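Claude

*Autonomous unpublished manuscript*

TECHNICAL NOTE

# On the Radius of Approximate LICQ Descriptions

**Abstract.** Henrion proved that, under the Mangasarian–Fromovitz constraint qualification, one regular inequality can replace finitely many near each point of an open and dense part of the boundary. We determine how far this can be made quantitative. Consider $s$ inequalities in epigraph form over the unit ball, with $k$th derivatives bounded by one, $k\ge2$. We ask for a ball of radius $r$ on which one smooth inequality reproduces all active gradients up to $\delta r^\mu$. For fixed dimension, $k$, $s$, and $\mu>0$, the largest such radius has worst-case order exactly $\delta^E$, with $E$ given by an explicit recursion. The extremal examples are convex and real analytic. For the scale-invariant choice $\mu=k-1$, the exponent is logarithmic in $s$. It becomes linear in $s$ if the inequality has to be one of the given ones.

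**Key Words.** Nonlinear optimization, constraint qualifications, maximum functions, quantitative differentiation, Tunstall codes.

## 1. Introduction

The Mangasarian–Fromovitz constraint qualification (MFCQ) is weaker than the linear independence constraint qualification (LICQ). Henrion (Ref. 1) showed that the difference can usually be removed by describing the feasible set anew. Under MFCQ, the boundary of a finitely constrained set has an open and dense part on which the equations and one inequality give a local description satisfying LICQ. His proof passes to epigraph form and then discards inequalities by induction.

That theorem does not say how large the neighborhoods are. No uniform bound holds for exact descriptions by one inequality: the constraints $z\ge0$ and $z\ge\varepsilon^k\sin(y/\varepsilon)$ have bounded $k$th derivatives, while their corners are $\pi\varepsilon$ apart. These corners are very flat, however. We therefore admit an error $\delta r^\mu$ in the gradients on a ball of radius $r$, and ask which radius can be guaranteed for $s$ constraints in epigraph form with $k$th derivatives bounded by one.

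For all $k,s\ge2$ and $\mu>0$, we find this radius up to factors independent of $\delta$. The case $\mu=k-1$ is of special interest, because the tolerance is then invariant under the rescaling which preserves $k$th derivatives. In this case, the radius is of order $\delta^{S(s)/(k-1)}$. Here $S(s)=\lfloor\log_2s\rfloor$ for $k=2$. For $k\ge3$, $S(s)$ is the mean word length of the Tunstall code (Ref. 2) with $s$ words for a binary source with letter probability $1/(k-1)$, which is also logarithmic in $s$. If one may only discard constraints, the sharp order is $\delta^{(s-1)/(k-1)}$. Thus discarding constraints suffices for the qualitative theorem, but is not quantitatively optimal once $s\ge3$.

The closest earlier work is Ref. 1. Examples with accumulating corners appear there and in Ref. 3. The theory of upper envelopes (Ref. 4) counts pieces under a bound on the number of pairwise crossings, which is not available here. The LICQ radius of Ref. 5 is a distance between constraint systems, and so a different quantity. Our question is modeled on quantitative differentiation of Lipschitz functions (Ref. 6). We know of no earlier answer to it for finite maxima of smooth functions.

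## 2. Results

By Ref. 1, Lemma 2.2, a set in $\mathbb R^n$ given by $p\le n-2$ equations and finitely many inequalities satisfying MFCQ has, near a boundary point and in suitable coordinates, the form

$$M=\{(z,y)\in\mathbb R\times\mathbb R^d\mid z\ge\phi_i(y),\ i=1,\dots,s\},\qquad d=n-p-1.$$

The proof uses the implicit function theorem, so $C^k$ data give $C^k$ functions $\phi_i$. We work in these coordinates.

Fix integers $d\ge1$, $k\ge2$, $s\ge2$ and a real number $\mu>0$. The letters $c,C$ denote positive constants which depend only on these four numbers and may change from line to line. Balls $B(y,r)$ are closed. Put

$$\phi:=\max_i\phi_i,\qquad I(y):=\{i\mid\phi_i(y)=\phi(y)\},\qquad I(U):=\bigcup_{y\in U}I(y),$$

$$\omega(y):=\max_{i,i'\in I(y)}|D\phi_i(y)-D\phi_{i'}(y)|.$$

The number $\omega(y)$ is the diameter of the generalized gradient of $\phi$ (Ref. 7), so it depends only on $M$. For $d=1$, it is the jump of $\phi'$ at $y$. It vanishes on an open set exactly when $\phi$ is $C^1$ there, in which case $z\ge\phi(y)$ is a description satisfying LICQ.

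**Definition 2.1.** A system $\phi_1,\dots,\phi_s$ is *admissible* if the functions are $C^k$ near $B(0,1)$ and $\|D^k\phi_i\|\le1$ on $B(0,1)$.

**Definition 2.2.** A ball $U\subseteq B(0,1)$ of radius $r$ is called:

(a) *$\delta$-regular* if $\omega\le\delta r^\mu$ on $U$;

(b) *$\delta$-reducible* if there is an index $i$ such that $|D\phi_{i'}(y)-D\phi_i(y)|\le\delta r^\mu$ for all $y\in U$ and $i'\in I(y)$.

If the gradient of any $C^1$ function is within $\delta r^\mu/2$ of all active gradients on $U$, then $U$ is $\delta$-regular. In (b), the approximating function must be one of the given ones.

Define $S(1):=0$ and

$$S(j):=1+\frac1\mu\max\{(k-2)S(a)+S(b)\mid a+b=j,\ a\ge b\ge1\},\tag{1}$$

and put

$$E:=\frac{S(s)}{\mu+(k-1-\mu)S(s)}.\tag{2}$$

By induction, $S$ is nondecreasing. If $\mu>k-1$, induction also gives $S(j)<\mu/(\mu-k+1)$. Hence the denominator in (2) is always positive. For $0<\delta<1$, introduce the radii

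$$\rho:=\delta^E,\qquad R_j:=\rho^{\,1-S(j)/S(s)},\qquad\text{so that }\rho=R_1\le\dots\le R_s=1.\tag{3}$$

For $2\le j\le s$, they satisfy

$$\delta R_j^\mu=\max\{R_a^{k-2}R_b\mid a+b=j,\ a\ge b\ge1\},\tag{4}$$

since both sides equal $\rho$ raised to the power $k-1-\mu(S(j)-1)/S(s)$.

Two lemmas prepare the construction of a large regular ball. The first is an elementary estimate of Remez type; compare Ref. 8 for the passage from polynomials to smooth functions.

**Lemma 2.1.** There is a constant $N=N(d,k,s)\ge2$ with the following property. If $\|D^k\phi_i\|\le1$ on $B(y^0,Nt)$ for all $i$, then this ball contains a ball $U$ of radius $t$ such that all $i,i'\in I(U)$ satisfy

$$\|D^m(\phi_i-\phi_{i'})(y^0)\|\le Ct^{k-m},\qquad m=0,\dots,k-1.\tag{5}$$

**Proof.** Let $\|P\|$ denote the maximum of $|P|$ on $B(0,1)$. Consider a product $Q$ of at most $s^2$ polynomials of degree at most $k-1$ and norm one. Such a product is never the zero polynomial. By compactness, there are $\gamma,A>0$, depending only on $d,k,s$, such that

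$$\max_{B(0,1/2)}|Q|\ge2\gamma,\qquad\max_{B(0,1)}|DQ|\le A.$$

Put $N:=\max\{2,A/\gamma\}$. Then $|Q|\ge\gamma$ on some ball $U'\subseteq B(0,1)$ of radius $1/N$. Every factor has modulus at least $\gamma$ on $U'$, because the other factors have modulus at most one.

Now let $P_{ii'}$ be the Taylor polynomial of degree $k-1$ at the origin of

$$F_{ii'}(x):=(Nt)^{-k}(\phi_i-\phi_{i'})(y^0+Ntx).$$

Then $|F_{ii'}-P_{ii'}|\le2/k!\le1$ on $B(0,1)$. Apply the preceding observation to the nonzero $P_{ii'}$, after normalization, and put $U:=y^0+NtU'$. If $i,i'\in I(U)$, then $F_{ii'}$ has a zero in $U'$ by the intermediate value theorem. Hence $\gamma\|P_{ii'}\|\le1$. This bounds the coefficients of $P_{ii'}$ and proves (5). □

We call two indices *$t$-close* at $y^0$ if they satisfy (5) with a constant $C$ of the agreed kind.

**Lemma 2.2.** Consider an admissible system, an integer $2\le j\le s$, and radii $0<r_1\le\dots\le r_{j-1}$. Let

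$$U:=B(y^0,(N+3s)r_{j-1})\subseteq B(0,1).$$

Suppose that $\#I(U)\le j$, and that $\#I(U')\ge a+1$ for every $a<j$ and every ball $U'\subseteq U$ of radius $r_a$. Define $h>0$ by

$$h^{k-1}=\max\{r_a^{k-2}r_b\mid a+b=j,\ a\ge b\ge1\}.\tag{6}$$

Then, for some $i$, the function $\phi-\phi_i$ is Lipschitz on $B(y^0,h)$ with constant $Ch^{k-1}$.

**Proof.** The set $J:=I(U)$ has exactly $j$ elements. Put $a_0:=\lfloor j/2\rfloor$, and note that $r_{a_0}\le h\le r_{j-1}$.

For $a_0\le a<j$, Lemma 2.1 with $t=r_a$ gives a set $J_a\subseteq J$ of at least $a+1>j/2$ indices which are mutually $r_a$-close at $y^0$. Fix $i\in J_{a_0}$. Each $J_a$ meets $J_{a_0}$, so all members of $J_a$ are $r_a$-close to $i$.

Put $i_1:=i$. For $a=1,\dots,j-1$, choose $i_{a+1}\in J_{\max\{a,a_0\}}$ different from $i_1,\dots,i_a$. This enumerates $J$, and $i_{a+1}$ is $t_a$-close to $i$, where $t_a:=\max\{r_a,h\}$. Define

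$$f_a:=\phi_{i_a}-\phi_i,\qquad v_a:=\max\{f_1,\dots,f_a\},\qquad U_a:=B(y^0,(3(j-a)+1)h).$$

On $U_1\subseteq U$, Taylor's formula gives

$$|Df_{a+1}|\le Ct_a^{k-1},\qquad\|D^2f_{a+1}\|\le Ct_a^{k-2}.\tag{7}$$

We show by induction that $v_a$ has a Lipschitz constant $L_a\le Ch^{k-1}$ on $U_a$. This is clear for $v_1=0$. To pass from $a$ to $a+1$, it suffices to bound $|Df_{a+1}(y)|$ at the points $y\in U_{a+1}$ where $f_{a+1}(y)>v_a(y)$.

*Case 1: $r_a\le h$.* The required bound is contained in (7).

*Case 2: $r_a>h$.* Then $a>a_0$, so $b:=j-a\le a_0$ and $r_b\le h$. Let $\xi$ be a unit vector with $Df_{a+1}(y)\cdot\xi=|Df_{a+1}(y)|$. The ball $B(y+2r_b\xi,r_b)$ lies in $U_a$ and has at least $j-a+1$ active indices. Therefore one of $i_1,\dots,i_a$ is active at some point $y'$ of this ball. We have

$$f_{a+1}(y')\le v_a(y'),\qquad\xi\cdot(y'-y)\ge r_b,\qquad|y'-y|\le3r_b.$$

Together with (7), this yields

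$$r_b|Df_{a+1}(y)|-Cr_a^{k-2}r_b^2\le f_{a+1}(y')-f_{a+1}(y)\le v_a(y')-v_a(y)\le3L_ar_b.$$

By (6), it follows that $|Df_{a+1}(y)|\le3L_a+Ch^{k-1}$.

The induction has fewer than $s$ steps, and $v_j=\phi-\phi_i$ on $U_j=B(y^0,h)$. □

The next example shows that the product $r_a^{k-2}r_b$ in (6) really occurs. One group of constraints forms the boundary, except on a periodic row of spikes where a second group takes over. Each group is built in the same way on a smaller scale.

**Example 2.1.** Let $d=1$, let $\delta$ be sufficiently small, and let $\lambda_j$ be the integer power of $2$ in $[4R_j,8R_j)$. For each $j=1,\dots,s$, we construct $j$ trigonometric polynomials of period $\lambda_j$, with maximum $u_j$, such that:

(a) their derivatives of orders $0,\dots,k$ are bounded by $C$;

(b) $u_j(0)=0$, and $u_j$ has Lipschitz constant at most $C\delta R_j^\mu$;

(c) every open interval of length $t\in[3^{j+1}\rho,\,8R_j]$ contains a point where $u_j'$ jumps by at least $\delta(3^{-j}t/8)^\mu$.

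For $j=1$, take the zero function; then (c) is void. If $j\ge2$ and $S(j)=S(j-1)$, take the preceding family and repeat one member.

Suppose that $S(j)>S(j-1)$. Choose $(a,b)$ attaining the maximum in (4), and put

$$\lambda:=\lambda_a,\qquad w:=R_b\le\lambda/4,\qquad\theta:=\lambda^{k-2}w.$$

By (4),

$$\delta R_j^\mu\le\theta\le8^{k-2}\delta R_j^\mu.\tag{8}$$

Since $R_b\le R_a$ and $R_a/R_j\to0$ as $\delta\to0$, property (b) gives, for small $\delta$,

$$\operatorname{Lip}(u_a)+\operatorname{Lip}(u_b)\le\theta.\tag{9}$$

Define

$$f(y):=\lambda^{k-2}\,[\,w^2-\lambda^2\sin^2(\pi y/\lambda)\,].$$

Take the members of family $a$, together with the members of family $b$ increased by $f$. Subtract $f(0)$ from all of them. These $j$ functions have the maximum

$$u_j=\max\{u_a,\ u_b+f\}-f(0).$$

They have period $\lambda$, and hence period $\lambda_j$, because $\lambda_a/\lambda_b$ and $\lambda_j/\lambda_a$ are integers. Property (a) follows from $|f^{(m)}|\le C\lambda^{k-m}\le C$ for $m\le k$.

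To locate the new corners, consider $G:=f+u_b-u_a$ for $|y|\le\lambda/2$. There, $2|y|\le\lambda|\sin(\pi y/\lambda)|\le\pi|y|$. Also, $|u_b(y)-u_a(y)|\le\theta|y|$ by (9). Hence

$$w^2-\pi^2y^2-w|y|\ \le\ \lambda^{2-k}G(y)\ \le\ w^2-4y^2+w|y|.$$

Thus $G>0$ for $|y|\le w/4$, and $G<0$ for $w\le|y|\le\lambda/2$. From $f'(y)=-\pi\lambda^{k-1}\sin(2\pi y/\lambda)$, we obtain

$$|f'(y)|\ge\pi\theta\quad(w/4\le|y|\le w),\qquad|f'(y)|\le2\pi^2\theta\quad(|y|\le w).\tag{10}$$

By (9) and (10), $G$ is strictly monotone on $[-w,-w/4]$ and on $[w/4,w]$. So it has exactly two zeros per period, and each component of $\{G>0\}$ has length at most $2w$. At each zero, $u_j'$ jumps by at least $(\pi-1)\theta\ge\theta$. Moreover, $u_j(0)=0$ and $\operatorname{Lip}(u_j)\le(1+2\pi^2)\theta$. By (8), this proves (b).

Finally, consider an interval as in (c). If $t>\lambda$, it contains a zero of $G$. The jump there is at least $\theta\ge\delta R_j^\mu\ge\delta(t/8)^\mu$.

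If $t\le\lambda$, the interval contains at most two zeros. So $G$ has constant sign on an open subinterval of length

$$t/3\ge3^j\rho\ge3^{a+1}\rho\ge3^{b+1}\rho.$$

If the sign is negative, then $u_j-u_a$ is constant there and $t/3\le8R_a$. If it is positive, then $u_j-u_b$ is smooth there and $t/3\le2w\le8R_b$. In either case, (c) for $u_a$ or $u_b$ gives a jump of at least $\delta(3^{-(j-1)}t/24)^\mu$. This proves (c) for $u_j$.

We can now state the main result.

**Theorem 2.1.** Let $d\ge1$, $k\ge2$, $s\ge2$, $\mu>0$, and let $E$ be given by (1) and (2). There are $c,C,\delta_0>0$, depending only on $d,k,s,\mu$, such that the following statements hold for $0<\delta\le\delta_0$.

(i) There is an admissible system for which every $\delta$-regular ball has radius at most $C\delta^E$. Its functions are real analytic and strongly convex, and their derivatives of orders $0,\dots,k$ are bounded by one on $B(0,1)$.

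(ii) Every admissible system has a $\delta$-regular ball of radius $r\ge c\delta^E$. On this ball, there is a $C^k$ function $\psi$ with

$$\|D^k\psi\|\le C,\qquad|\phi-\psi|\le\delta r^{\mu+1},\qquad|D\phi_i(y)-D\psi(y)|\le\tfrac12\delta r^\mu\quad(i\in I(y)).\tag{11}$$

**Proof.** Replacing $\delta$ by a constant multiple changes $\delta^E$ only by a constant factor. It is therefore enough to prove each part with a constant multiple of $\delta$ in the tolerances.

(i) Let $g_1,\dots,g_s$ be the family of Example 2.1 for $j=s$, and let $C_0$ be the bound in its property (a). Put

$$\phi_i(y):=\kappa\,[\,g_i(y_1)+C_0|y|^2\,].$$

These functions are analytic and strongly convex. They satisfy the derivative bounds if the constant $\kappa>0$ is small. Consider a ball in $B(0,1)$ whose radius satisfies $2r\ge3^{s+1}\delta^E$. Apply (c) to its diameter parallel to the first axis. This gives a point with

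$$\omega\ge\kappa\,(3^{-s}/4)^\mu\,\delta r^\mu.$$

So no such ball is $c\delta$-regular, for a suitable $c$.

(ii) Put $\eta:=1/(2N+6s)$ and $r_a:=\eta^{s-a}R_a$. Let $j$ be the least number in $\{1,\dots,s\}$ for which some ball $B(y^*,r_j)\subseteq B(0,1)$ has at most $j$ active indices. It exists because $r_s=1$. We show that $B(y^*,r)$, with $r:=r_j/2\ge c\delta^E$, has the required properties.

If $j=1$, take for $\psi$ the only active function. Let $j\ge2$. By the minimality of $j$ and the choice of $\eta$, Lemma 2.2 applies at every $y^0\in B(y^*,r)$. The number $h$ does not depend on $y^0$, and by (4),

$$h\le r,\qquad h^{k-1}\le\delta R_j^\mu\le C\delta r^\mu.\tag{12}$$

Choose a $C^\infty$ function $\chi$, supported in the open unit ball, with integral one and vanishing moments of orders $1,\dots,k-1$. Put $\chi_h:=h^{-d}\chi(\cdot/h)$ and $\psi:=\phi*\chi_h$.

Fix $y^0\in B(y^*,r)$, and take $i$ from Lemma 2.2. Let $P$ be the Taylor polynomial of $\phi_i$ of degree $k-1$ at $y^0$, shifted by a constant so that $P(y^0)=\phi(y^0)$. On $B(y^0,h)$, the function $\phi-P$ has Lipschitz constant $Ch^{k-1}$, and hence $|\phi-P|\le Ch^k$. Since $P*\chi_h=P$, we get

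$$\|D^m(\psi-P)(y^0)\|=\|((\phi-P)*D^m\chi_h)(y^0)\|\le Ch^{k-m},\qquad m=0,\dots,k.\tag{13}$$

For $i'\in I(y^0)$, we have $\phi_{i'}-P\le\phi-P$, with equality at $y^0$. The Lipschitz bound therefore implies

$$|D\phi_{i'}(y^0)-DP(y^0)|\le Ch^{k-1}.\tag{14}$$

Relations (12)–(14) give (11) with $C\delta$ in place of $\delta$. The last inequality in (11) implies regularity. □

The function $\psi$ in this proof is, in general, none of the $\phi_i$. To see what is lost by only discarding constraints, define

$$T(1):=0,\qquad T(j):=1+\frac{k-1}{\mu}\,T(j-1),\qquad E^*:=\frac{T(s)}{\mu+(k-1-\mu)T(s)}.$$

The denominator is positive for the same reason as in (2). We have $S(3)<T(3)$ and $S(j)\le1+(k-1)S(j-1)/\mu$. Hence $E<E^*$ for all $s\ge3$.

**Theorem 2.2.** Under the assumptions of Theorem 2.1, the following statements hold for all sufficiently small $\delta$.

(i) There is an admissible $C^\infty$ system with $\phi\equiv0$ for which every $\delta$-reducible ball has radius at most $C\delta^{E^*}$.

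(ii) Every admissible system has a $\delta$-reducible ball of radius at least $c\delta^{E^*}$.

**Proof.** Constant factors in the tolerance may again be ignored. Define $R_j$ by (3) with $T,E^*$ in place of $S,E$, and define $\lambda_j$ accordingly. Then (4) becomes

$$\delta R_j^\mu=R_{j-1}^{k-1}.\tag{15}$$

Since $T$ is strictly increasing, $\lambda_{j+1}/\lambda_j\to\infty$ as $\delta\to0$.

(i) We use a nested coloring of the kind known from approximate van der Waerden problems; compare Ref. 9. Call the intervals $[\nu\lambda_j,(\nu+1)\lambda_j]$, $\nu\in\mathbb Z$, cells of level $j$. Each receives a set of $j$ labels. Cells of level $s$ receive $\{1,\dots,s\}$. Inside a cell of level $j+1$, the cells of level $j$ inherit all its labels but one, and the omitted label runs cyclically through them from left to right.

Let $\beta\ge0$ be a nonzero $C^\infty$ function supported in $(0,1)$. Put

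$$\phi_i(y):=-\sum_{j=1}^{s-1}\kappa^j\lambda_j^k\sum_\nu\beta(y_1/\lambda_j-\nu),$$

where the inner sum runs over the cells of level $j$ which lack the label $i$. The system is admissible for a small constant $\kappa>0$. All $\phi_i$ are nonpositive, and $\phi_i$ vanishes over each cell of level one with label $i$. Hence $\phi\equiv0$, and all active gradients vanish.

Fix $i$ and an interval of length $t\in[(2s+1)\lambda_1,2]$. Choose $j<s$ with

$$(2s+1)\lambda_j\le t<(2s+1)\lambda_{j+1}.$$

The interval contains $2s$ consecutive cells of level $j$. For small $\delta$, at least $s$ consecutive ones lie in the same cell of level $j+1$. So one of them lacks $i$.

On this cell, regard $-\kappa^{-j}\lambda_j^{1-k}D_{y_1}\phi_i$ as a function of $x=y_1/\lambda_j-\nu\in[0,1]$. Level $j$ contributes $\beta'(x)$. The contribution of the higher levels has $(k-1)$th derivative $O(\kappa)$, so it is within $O(\kappa)$ of a polynomial of degree at most $k-2$. For fixed $\kappa$, the contribution of the lower levels tends uniformly to zero as $\delta\to0$.

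The function $\beta'$ has positive uniform distance on $[0,1]$ from the polynomials of degree at most $k-2$. Choosing first $\kappa$ and then $\delta$ small, we find a point of the cell where

$$|D\phi_i|\ge c\lambda_j^{k-1}\ge c\delta R_{j+1}^\mu\ge c\delta t^\mu.$$

Since $i$ was arbitrary and $\lambda_1<8\delta^{E^*}$, this proves (i).

(ii) Choose $j$ and $B(y^*,r)$ as in the proof of Theorem 2.1(ii). The case $j=1$ is trivial. Otherwise, every ball of radius $r_{j-1}$ in $B(y^*,r_j)$ has the same $j$ active indices. By Lemma 2.1, these indices are mutually $r_{j-1}$-close at each point of $B(y^*,r)$. By (15), the corresponding gradients differ there by at most $CR_{j-1}^{k-1}\le C\delta r^\mu$. □

For the scale-invariant tolerance, the exponents have a closed form.

**Corollary 2.1.** Let $\mu=k-1$ and $q:=1/(k-1)$. Then $E=qS(s)$ and $E^*=q(s-1)$. If $k=2$, then $S(s)=\lfloor\log_2s\rfloor$. If $k\ge3$, then $S(s)$ is the sum of the probabilities of the $s-1$ most probable finite words, including the empty word, of a binary source with independent letters of probabilities $q$ and $1-q$. In that case,

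$$\frac{\log_2(qs)}{H(q)}\le S(s)\le\frac{\log_2s}{H(q)},\qquad H(q):=-q\log_2q-(1-q)\log_2(1-q).$$

**Proof.** The formulas for $E$ and $E^*$ are immediate. For $k=2$, (1) reads $S(j)=1+S(\lfloor j/2\rfloor)$. For $k\ge3$, we have $q\le1/2$. Since $S$ is nondecreasing, the restriction $a\ge b$ may then be dropped:

$$S(j)=1+\max_{a+b=j}\{(1-q)S(a)+qS(b)\}.$$

Thus $S(s)$ is the largest mean leaf depth of a full binary tree with $s$ leaves and branching probabilities $1-q$ and $q$.

The rest is the classical analysis of Tunstall's code (Ref. 2). The mean depth is the sum of the probabilities of the $s-1$ inner nodes. It is largest when these are the most probable words, which do form a tree. The entropy of the leaf distribution is then $H(q)S(s)$, and it is at most $\log_2s$. Some leaf has probability at most $1/s$, so its parent has probability at most $1/(qs)$. No leaf is more probable than an inner node. Hence the entropy is at least $\log_2(qs)$. □

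For instance, with $k=3$, $\mu=2$, and $s=2,3,4,5$, one finds $E=1/2,\ 3/4,\ 1,\ 9/8$. With $k=3$ and $\mu=1$, the recursions give $E=1-1/s$ and $E^*=1-2^{1-s}$.

## 3. Concluding Remarks

Admitting a fixed number of new inequalities does not improve the exponent $E$, provided that LICQ is required with a margin. Let $\psi_1,\dots,\psi_l$ be $C^2$ functions on a ball of radius $r$ in $B(0,1)$, with $\|D^2\psi_\nu\|\le L$. Suppose that the gradients of any two of them which are active at the same point differ by at least $1/L$. Lemma 2.1 with $k=2$, applied to the $\psi_\nu/L$, gives a subball of radius $c'r$ on which the gradients of all its active functions differ by less than $1/L$. Here $c'$ depends only on $d,l,L$. So only one $\psi_\nu$ is active at each point of the subball. If the active gradients of the original system are everywhere within $\delta r^\mu$ of the convex hull of the new ones, the subball is $2(c')^{-\mu}\delta$-regular. The system of Theorem 2.1(i), taken for this tolerance, then forces $r=O(\delta^E)$.

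Some control beyond first derivatives is necessary. The functions $0$ and $\varepsilon\sin(y/\varepsilon)$ are uniformly bounded in $C^1$, yet they produce corners with $\omega=1$ at distance $\pi\varepsilon$.

For $\mu>1$, Theorem 2.1(ii) has no counterpart in semi-infinite optimization, whatever radius is asked for. The function

$$\phi(y):=\sum_{j\ge0}2^{-j\mu}\sum_{|\nu|\le2^j}|y-\nu2^{-j}|$$

is convex, Lipschitz, and affine on either side of $[-1,1]$. Its epigraph is therefore given by a compact family of linear inequalities in epigraph form. Every interval of radius $r$ in $[-1,1]$ contains a point $\nu2^{-j}$ with $r/2<2^{-j}\le r$. At this point, $\phi'$ jumps by at least $2^{1-\mu}r^\mu$. So there is no $\delta$-regular ball at all for $\delta<2^{1-\mu}$.

All estimates in Section 2 are for a fixed number of constraints. We have not determined how the best constants $c$ and $C$ depend on $s$.

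## References

1. HENRION, R., *On Constraint Qualifications*, Journal of Optimization Theory and Applications, Vol. 72, No. 1, 1992.
2. TUNSTALL, B. P., *Synthesis of Noiseless Compression Codes*, PhD Thesis, Georgia Institute of Technology, Atlanta, Georgia, 1967.
3. MITCHELL, T., and OVERTON, M. L., *On Properties of Univariate Max Functions at Local Maximizers*, arXiv:2108.07754, 2021.
4. SHARIR, M., and AGARWAL, P. K., *Davenport–Schinzel Sequences and Their Geometric Applications*, Cambridge University Press, Cambridge, England, 1995.
5. HATANO, K., *Distances on Constraint Systems and Linear Independence Constraint Qualification Radii*, arXiv:2610.09991, 2026.
6. BATES, S., JOHNSON, W. B., LINDENSTRAUSS, J., PREISS, D., and SCHECHTMAN, G., *Affine Approximation of Lipschitz Functions and Nonlinear Quotients*, Geometric and Functional Analysis, Vol. 9, pp. 1092–1127, 1999.
7. CLARKE, F. H., *Optimization and Nonsmooth Analysis*, Wiley, New York, New York, 1983.
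8. YOMDIN, Y., *Remez-Type Inequality for Smooth Functions*, arXiv:1306.3641, 2013.
9. RÖDL, V., and SALES, M., *A Blurred View of Van der Waerden Type Theorems*, Combinatorics, Probability and Computing, Vol. 31, pp. 684–701, 2022.
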